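# THE SHARP CONSTANT IN THE ANALOGUE OF QUADRATIC INTERPOLATION FOR NONSMOOTH FUNCTIONALS, A SMOOTH-PLUS-LIPSCHITZ SPLITTING, AND ONE APPLICATION TO THE STOCHASTIC SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A first-order method is usually analysed through a simple model of its objective. If $\nabla f$ is $L$-Lipschitz on a convex set $Q\subset\mathbb R^n$, the model is quadratic:

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le \frac L2\|y-x\|^2 .$$

Stonyakin [1, Theorem 1] extended this to a class $C^{1,1}_{L,\delta}(Q)$ of quasiconvex functionals whose gradient may have jumps of total size $\delta$ along each segment. He proved that, for some Clarke subgradient $g\in\partial f(x)$,

$$|f(y)-f(x)-\langle g,y-x\rangle|\le \frac L2\|y-x\|^2+\delta\|y-x\|. \tag{1}$$

For the sum of a smooth and a Lipschitz convex functional, an upper bound of this form was used by Lan [2]; see also [3]. Related later work includes the $(\delta,\Delta,L)$-models of [4], the bounded local subgradient variation of Diakonikolas and Guzmán [5], and the inexactly smooth convex functions of Zoll and Grimmer [6]. In these works the slope of the model is an exact or inexact subgradient. With a subgradient as slope, the coefficient $\delta$ in (1) cannot be lowered (Example 1).

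We determine what happens when the slope is chosen optimally. Put

$$c_0=0,\qquad c_n=\frac{1+c_{n-1}^2}{2},\qquad\text{so that}\quad c_1=\frac12,\quad c_2=\frac58,\quad c_3=\frac{89}{128},\ \dots \tag{2}$$

The main result (Theorems 1 and 2) is that in Euclidean space **$\delta$ can be replaced by $c_n\delta$ with $L$ unchanged, and $c_n$ is the best possible constant in every dimension**. The estimate needs neither quasiconvexity nor any assumption on the singular set, while sharpness holds already for convex members of $C^{1,1}_{L,\delta}(\mathbb R^n)$. Since $(1-c_n)^{-1}=(1-c_{n-1})^{-1}+(1+c_{n-1})^{-1}$, we have $c_n<1$ and $1-c_n\sim2/n$.

We also obtain a global, dimension-free counterpart (Theorem 3). On $\mathbb R^n$, for every $\Lambda>L$, such a functional is the sum of one with a $\Lambda$-Lipschitz gradient and one with Lipschitz constant $\delta\Lambda/\sqrt{\Lambda^2-L^2}$. For $n\ge2$ this constant has the optimal order. As an application, we estimate the convergence rate of the stochastic subgradient method for nonconvex objectives.

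Several ingredients are known. The case $n=1$ is elementary and close to Páles's decomposition of approximately convex functions on an interval [7]. Our use of contact points follows the classical proof of Jung's theorem. The sequence (2) is familiar from optimal stopping [8]. The smooth part in Theorem 3 is Zhang's mixed compensated convex transform [9], a relative of the Lasry–Lions regularization [10]. Its smoothness is known. We add the estimate of the remainder, by a variance identity like the one behind Kirszbraun's theorem, and the matching lower bound.

Throughout, $Q\subset\mathbb R^n$ is closed and convex with nonempty interior, $L\ge0$, $\delta>0$, and $\partial f$ is the Clarke subdifferential. The norm is Euclidean, whereas [1] allows any norm. The best constant depends on the norm (Remark 2).

## 2. On the best constant in the analogue of quadratic interpolation

A quasiconvex locally Lipschitz functional belongs to $C^{1,1}_{L,\delta}(Q)$ if on each segment in $Q$:

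1. its points of nondifferentiability form a finite set or a sequence tending to an endpoint;
2. the diameters of $\partial f$ at these points have sum at most $\delta$;
3. $\nabla f$ is $L$-Lipschitz on every open subsegment free of such points.

This is [1, Definition 1], with the third condition in the form used in the proof there. The discussion in [1] also takes the whole singular set to be countable. We do not require this. For $n\ge2$ it would make $\nabla f$ Lipschitz, because nearly straight broken lines can avoid a countable set. We work with a larger class.

**Definition 1.** We write $f\in\mathcal F_{L,\delta}(Q)$ if $f$ is continuous on $Q$, is locally Lipschitz in $\operatorname{int}Q$, and satisfies

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+\delta \tag{3}$$

at all interior points $x,y$ of differentiability.

To see that $C^{1,1}_{L,\delta}(Q)\subset\mathcal F_{L,\delta}(Q)$, prolong $[x,y]$ slightly at both ends. It follows that $[x,y]$ contains only finitely many singular points. At each of them the two one-sided limits of the gradient along the segment belong to $\partial f$. Adding the jumps to the increments between them gives (3). Note also that mollification preserves (3).

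**Example 1.** Let $f(t)=\frac L2t^2+\delta\max\{t-1,0\}$ and $x=0$. The only subgradient is $0$, and letting $t\to+\infty$ shows that $\delta$ in (1) cannot be decreased. With the slope $\delta/2$, the coefficient $\delta/2$ suffices.

**Theorem 1.** *Let $f\in\mathcal F_{L,\delta}(Q)$ and $x\in Q$. There are $p_+,p_-\in\mathbb R^n$ such that, for all $y\in Q$,*

$$f(y)\le f(x)+\langle p_+,y-x\rangle+\frac L2\|y-x\|^2+c_n\delta\|y-x\|, \tag{4}$$

$$f(y)\ge f(x)+\langle p_-,y-x\rangle-\frac L2\|y-x\|^2-c_n\delta\|y-x\|. \tag{5}$$

*If $f$ is convex, or if $Q$ is symmetric about $x$ (for example, $Q=\mathbb R^n$), one vector $p$ serves in both inequalities:*

$$|f(y)-f(x)-\langle p,y-x\rangle|\le\frac L2\|y-x\|^2+c_n\delta\|y-x\|\qquad\forall y\in Q. \tag{6}$$

The proof rests on the following statement.

**Lemma 1.** *Let $K\subset\mathbb R^n$ be compact and convex with $0\in\operatorname{int}K$. Let $\Phi$ be a finite nonempty family of functions that are $C^1$ near $K$ and vanish at $0$. Suppose that*

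$$\langle\nabla\varphi(y)-\nabla\psi(z),y-z\rangle\le\|y-z\| \tag{7}$$

*for all $\varphi,\psi\in\Phi$ and all $y,z\in K$ with $\langle y,z\rangle\le0$. Then there is $p$ such that $\varphi(y)\le\langle p,y\rangle+c_n\|y\|$ for all $\varphi\in\Phi$ and $y\in K$.*

*Proof.* We use induction on $n$. Fix $\eta\in(0,1]$ and put

$$\gamma(p)=\max_{\varphi\in\Phi,\ y\in K\setminus\{0\}}\frac{\varphi(y)-\eta-\langle p,y\rangle}{\|y\|}.$$

The maximum is attained, since the quotient tends to $-\infty$ as $y\to0$, uniformly for bounded $p$. The function $\gamma$ is continuous. As $0\in\operatorname{int}K$, we have $\gamma(p)\ge\|p\|-C$ with $C$ independent of $\eta$. It suffices to show that $c:=\min\gamma\le c_n$. The minimizers are then bounded, and any limit point as $\eta\to0$ is the required vector.

Suppose that $c>c_n$. Subtracting one linear function from all members of $\Phi$, we may assume that the minimizer is $p=0$. Call $y$ a *contact point* if $\varphi(y)=\eta+c\|y\|$ for some $\varphi\in\Phi$. These points form a compact set not containing $0$. Its convex hull contains $0$: otherwise some $v$ has $\langle v,y\rangle>0$ at all contact points, and $\gamma(\tau v)<c$ for small $\tau>0$. By Carathéodory's theorem,

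$$\sum_{j=0}^m\lambda_jy^j=0,\qquad \lambda_j>0,\qquad \varphi_j(y^j)=\eta+c\|y^j\|,\qquad 1\le m\le n,$$

for suitable $y^j\in K$ and $\varphi_j\in\Phi$. Let $y^0$ have the largest norm, and put

$$T=\|y^0\|,\qquad e=y^0/T,\qquad s_j=-\langle y^j,e\rangle .$$

We shall eliminate $y^0$ by moving the other points towards it.

The point $y^0$ maximizes $\varphi_0-c\|\cdot\|$ on $K$, so $\langle\nabla\varphi_0(y^0)-ce,y^0-w\rangle\ge0$ for $w\in K$. With (7), this gives

$$\langle\nabla\varphi_j(w),y^0-w\rangle\ge c\langle e,y^0-w\rangle-\|y^0-w\|\qquad\text{if }w\in K,\ \langle w,e\rangle\le0 .$$

When $s_j>0$, the segment $[y^j,y^0]$ meets $e^\perp$ at $z^j=(Ty^j+s_jy^0)/(T+s_j)$. Integrating along this segment, we obtain

$$\varphi_j(w)\ge\eta+c\|y^j\|+c\langle e,w-y^j\rangle-\|w-y^j\|,\qquad w\in[y^j,z^j]. \tag{8}$$

If $n=1$, then $s_1=\|y^1\|$ and $z^1=0$. Now (8) reads $0\ge\eta+(2c-1)s_1$, which contradicts $c>1/2$.

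Let $n\ge2$. We claim that, when $s_j>0$,

$$\varphi_j(w)>c_{n-1}\|w\|,\qquad w\in[y^j,z^j]. \tag{9}$$

The right side of (8) is affine on this segment and the norm is convex, so it is enough to compare them at the endpoints. At $y^j$ this is immediate. For $z^j$, write

$$s=s_j,\qquad r=\sqrt{\|y^j\|^2-s^2},\qquad d=\frac{rs}{T+s}.$$

Since $r\le T$, we have $d\le s$. Hence

$$\|z^j\|=r-d,\qquad \|z^j-y^j\|=\sqrt{s^2+d^2}\le s+\frac d2\le s+c_{n-1}d .$$

At $z^j$, the right side of (8) minus $c_{n-1}\|z^j\|$ is therefore at least

$$\eta+c_n\sqrt{s^2+r^2}-(1-c_n)s-c_{n-1}r\ \ge\ \eta .$$

The last step is the Cauchy–Schwarz inequality, because (2) says exactly that $(1-c_n)^2+c_{n-1}^2=c_n^2$. This proves (9).

Put $s_j^+=\max\{s_j,0\}$. Since $\lambda_0T=\sum_{j\ge1}\lambda_js_j$, the number $\theta=\lambda_0T/\sum_{j\ge1}\lambda_js_j^+$ lies in $(0,1]$. For $1\le j\le m$ define

$$\beta_j=\frac{\theta s_j^+}{T},\qquad w^j=\frac{y^j+\beta_jy^0}{1+\beta_j},\qquad \mu_j=\lambda_j(1+\beta_j).$$

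Then $\sum_{j=1}^m\mu_jw^j=0$. If $s_j>0$, then $w^j\in[y^j,z^j]$, and otherwise $w^j=y^j$. In both cases $\varphi_j(w^j)>c_{n-1}\|w^j\|$.

The $m\le n$ vectors $w^j$ are linearly dependent, so they lie in a hyperplane $H$ through $0$. The induction hypothesis on $K\cap H$ gives $p'$ with $\varphi_j(w^j)\le\langle p',w^j\rangle+c_{n-1}\|w^j\|$. Thus $\langle p',w^j\rangle>0$ for every $j$, contradicting $\sum\mu_jw^j=0$. ∎

*Proof of Theorem 1.* First let $f$ be smooth and satisfy (3) near a compact convex set $K$ with $x\in\operatorname{int}K$. Assume $x=0$ and $f(0)=0$. By (3), the single function

$$\varphi(y)=\delta^{-1}\Big(f(y)-\frac L2\|y\|^2\Big)$$

satisfies (7). Lemma 1 gives (4) on $K$, and the same argument for $-f$ gives (5). Letting $y\to x$ shows that

$$\|p_\pm-\nabla f(x)\|\le c_n\delta . \tag{10}$$

If $f$ is convex, (10) and the tangent inequality give (5) with $p_-=p_+$.

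If $K=-K$, we add to the family the function $\psi(y)=\delta^{-1}(-f(-y)-\frac L2\|y\|^2)$, which also satisfies (7) by itself. When $\langle y,z\rangle\le0$ we have $\|y+z\|\le\|y-z\|$, so

$$\delta\langle\nabla\varphi(y)-\nabla\psi(z),y-z\rangle=\langle\nabla f(y)-\nabla f(-z),y-z\rangle-L\|y-z\|^2\le\delta\|y-z\| .$$

Lemma 1 for $\{\varphi,\psi\}$ gives (6) on $K$.

In general, choose compact convex sets $K_k\subset\operatorname{int}Q$ exhausting $\operatorname{int}Q$, and points $x_k\in\operatorname{int}K_k$ tending to $x$. In the symmetric case take $x_k=x$ and $K_k$ symmetric about $x$. Apply the smooth case to mollifications $f_k$ with $|f_k-f|\le1/k$ on $K_k$. By (3) and (10), the resulting slopes are bounded. A convergent subsequence gives the assertions for $y\in\operatorname{int}Q$, and continuity extends them to $Q$. ∎

**Remark 1.** For a nonconvex $f$ on a set that is not symmetric about $x$, we do not know whether one can always take $p_+=p_-$.

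We now show that the constant is exact, even in the smaller class.

**Theorem 2.** *Let $n\ge1$, $L,\delta>0$ and $c<c_n$. There is a convex $f\in C^{1,1}_{L,\delta}(\mathbb R^n)$ for which no vector $p$ satisfies*

$$f(y)\le f(0)+\langle p,y\rangle+\frac L2\|y\|^2+c\delta\|y\|\qquad\forall y\in\mathbb R^n. \tag{11}$$

*Proof.* The substitution $f\mapsto\alpha f(\beta\,\cdot)$ changes $(L,\delta)$ to $(\alpha\beta^2L,\alpha\beta\delta)$, so it suffices to treat one positive pair. We place a unit increase of slope in each coordinate direction, at widely separated scales, so that no line collects much more than one unit in total.

*Step 1. A smooth function with $n$ scales.* For $\varepsilon\in(0,1)$ put

$$R=2+\frac1\varepsilon,\quad B=\frac{R+5}\varepsilon,\quad M=\frac{8nB^2}\varepsilon,\quad T=\frac M\varepsilon,\quad \rho_j=\frac{T^j}\varepsilon\quad(0\le j\le n).$$

Let $e_j$ be the coordinate vectors, $E_j=e_je_j^\top$ and $V_j=\operatorname{span}(e_j,\dots,e_n)$. Take a smooth function $\chi$ that vanishes on $(-\infty,1]$, equals $t-2$ for $t\ge3$, and has $0\le\chi''\le1$. Then $0\le\chi'\le1$ and $t-2\le\chi(t)\le\max\{t,0\}$. Define

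$$G_j(y)=\chi(y_j)-y_j+\varepsilon\sqrt{1+\|y\|^2}+M^2\sum_{i<j}y_i^2-R,\qquad \varphi_j(y)=\chi(y_j)-\chi(G_j(y)).$$

These functions have three properties.

- If $\|y\|\le1/M$, then $G_j\le1$, so $\varphi_j(y)=0$.
- If $y\in V_j$ and $\|y\|=1/\varepsilon$, then $G_j\le0$, so $\varphi_j(y)\ge y_j-2\varepsilon\|y\|$.
- If $y\in V_k$ with $k>j$, then $G_j\le\varepsilon\|y\|$, so $\varphi_j(y)\ge-\varepsilon\|y\|$.

Consequently $\varphi(y)=\sum_{j=1}^nT^j\varphi_j(y/T^j)$ satisfies

$$\varphi(y)=0\quad(\|y\|\le\rho_0),\qquad \varphi(y)\ge y_j-(n+1)\varepsilon\|y\|\quad(y\in V_j,\ \|y\|=\rho_j). \tag{12}$$

The Hessian of $\varphi$ is bounded, since $\nabla^2G_j$ is bounded and $\{G_j\le3\}$ is compact. From $\nabla^2G_j\succeq\chi''(y_j)E_j$ we get $\nabla^2\varphi_j\preceq b_jE_j$, where $b_j=\chi''(y_j)(1-\chi'(G_j))\ge0$. Thus

$$\nabla^2\varphi\preceq\sum_ja_jE_j,\qquad a_j(y)=T^{-j}b_j(y/T^j). \tag{13}$$

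On the support of $b_j$ we have $1\le y_j\le3$ and $G_j\le3$. Hence, on the support of $a_j$,

$$T^j\le\|y\|\le BT^j,\qquad |y_i|\le BT^j/M\quad(i<j).$$

For a line $\ell$ with unit direction $v$, put $I_j=|v_j|\int_\ell a_j\,dt$. Since $a_j\le T^{-j}\chi''(y_j/T^j)$, we have both $I_j\le1$ and $I_j\le2B|v_j|$. Suppose that $\ell$ meets the supports of $a_i$ and $a_j$, with $i<j$, at points $y$ and $y'$. Then

$$|y_i'-y_i|\le2BT^j/M,\qquad \|y'-y\|\ge T^j/2 .$$

So $|v_i|\le4B/M$ and $I_i\le\varepsilon/n$. This applies to every index met except the largest. Therefore, on every line,

$$\sum_jI_j\le1+\varepsilon . \tag{14}$$

*Step 2. Turning the excess curvature into jumps.* Put $L=2+\sup\|\nabla^2\varphi-\sum_ja_jE_j\|$ and $\kappa=\varepsilon/\rho_n$. Let $P$ be the $1$-periodic function with $P(t)=\frac12|t|-\frac12t^2$ on $[-1,1]$. For small $\tau>0$ set $u_j(y)=y_j+\tau\|y\|^2$ and

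$$f(y)=\frac{L-\kappa}2\|y\|^2+\varphi(y)+\tau^2\sum_ja_j(y)P\big(u_j(y)/\tau\big).$$

This functional is smooth outside the sets $\{u_j\in\tau\mathbb Z\}\cap\operatorname{supp}a_j$. These lie in finitely many spheres, so each line meets them in finitely many points. The $a_j$ are smooth and compactly supported. Hence, uniformly outside these sets,

$$\nabla^2f=(L-\kappa)I+\nabla^2\varphi-\sum_ja_jE_j+O(\tau).$$

By (13), $0\preceq\nabla^2f\preceq LI$ there when $\tau$ is small.

Near an exceptional point $z$, the functional $f$ is a smooth function plus $\sum\frac\tau2a_j(y)|u_j(y)-u_j(z)|$, summed over those $j$ with $u_j(z)\in\tau\mathbb Z$. The derivative along any line thus jumps only upwards, so $f$ is convex. Its gradient is continuous on each open segment of differentiability points, and hence $L$-Lipschitz there. With the same range of summation,

$$\operatorname{diam}\partial f(z)\le\sum\tau a_j(z)\|\nabla u_j(z)\| .$$

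On a line, $u_j$ has two intervals of monotonicity. Let $z,z'$ be consecutive crossings of the levels $\tau\mathbb Z$ within one such interval and within the ball $\|y\|\le BT^n$. Then

$$\tau a_j(z)\le\int_z^{z'}a_j\,|du_j|+\tau\operatorname{Lip}(a_j)\|z'-z\| .$$

The last crossing in each interval contributes $O(\tau)$. In that ball, $\|\nabla u_j\|=1+O(\tau)$ and $|du_j|=(|v_j|+O(\tau))\,dt$. So the diameters along any line have sum at most $\sum_jI_j+O(\tau)$, uniformly over lines. By (14), for small $\tau$ we obtain $f\in C^{1,1}_{L,\delta}(\mathbb R^n)$ with $\delta=1+2\varepsilon$.

*Step 3. No slope works.* Choose $\varepsilon$ so small that $c':=c(1+2\varepsilon)+(n+2)\varepsilon<c_n$, and suppose that (11) holds. We have $f(0)=0$. Since $P\ge0$, we also have $f(y)-\frac L2\|y\|^2\ge\varphi(y)-\varepsilon\|y\|$ for $\|y\|\le\rho_n$. Testing (11) on the spheres in (12) gives

$$\|p\|\le c',\qquad (1-p_j)^2+\sum_{l>j}p_l^2\le c'^2\quad(1\le j\le n).$$

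For $0\le j\le n$ put $w_j=(c'^2-\sum_{l>j}p_l^2)^{1/2}\in[0,1)$. Then $p_j\ge1-w_j>0$ for $j\ge1$, and

$$w_j^2=w_{j-1}^2+p_j^2\ge w_{j-1}^2+(1-w_j)^2 .$$

That is, $w_j\ge(1+w_{j-1}^2)/2$. As $w_0\ge0$, we conclude that $c'=w_n\ge c_n$, a contradiction. ∎

**Corollary 1.** *Let $f\in\mathcal F_{L,\delta}(Q)$, and let $x=\sum\lambda_iy^i$ be a convex combination of points of $Q$. Then*

$$\Big|\sum_i\lambda_if(y^i)-f(x)\Big|\le\sum_i\lambda_i\Big(\frac L2\|y^i-x\|^2+c_n\delta\|y^i-x\|\Big).$$

*For $L>0$ the constant $c_n$ is best possible.*

*Proof.* Average (4) and (5). For sharpness, take $f$ from Theorem 2. The inequalities (11) with $y=\pm e_j$ confine $p$ to a compact set, so finitely many of the inequalities (11) are already inconsistent. Farkas' lemma then gives a convex combination with $x=0$ that violates the estimate with constant $c$. ∎

**Remark 2.** For $L=0$, Jung's theorem applied to the set of gradients gives (6) with the constant $\sqrt{n/(2n+2)}$, so Theorem 2 needs $L>0$. If (3) is instead taken in the norms $\ell_1$ and $\ell_\infty$, then (6) holds in $\ell_1$ with the constant $1/2$ on any $Q$. Indeed, for smooth $f$ the choice $p_i=\sup_z(\partial_if(z)-L\|z-x\|_1)-\delta/2$ gives $\|\nabla f(y)-p\|_\infty\le L\|y-x\|_1+\delta/2$. One then integrates and approximates as above.

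## 3. On splitting a functional into a smooth part and a Lipschitz part

The sum of a smooth and a Lipschitz functional satisfies a condition of the form (3). We prove the converse, with constants independent of the dimension.

**Theorem 3.** *Let $f\in\mathcal F_{L,\delta}(\mathbb R^n)$ and $\Lambda>L$. Then $f=s+r$, where $\nabla s$ is $\Lambda$-Lipschitz and*

$$\operatorname{Lip}(r)\le D:=\frac{\delta\Lambda}{\sqrt{\Lambda^2-L^2}},\qquad \sup|r|\le\omega:=\frac{\delta^2}{2(\Lambda-L)} .$$

*If $f$ is convex, $s$ can be taken convex. For $n\ge2$, the number $D$ cannot be replaced by $D/38$, and when $\Lambda=L>0$ no bound on $\operatorname{Lip}(r)$ in terms of $L$ and $\delta$ is possible.*

*Proof.* By mollification and the Arzelà–Ascoli theorem, it suffices to construct $s$ for smooth $f$.

We use standard facts on the convex envelope $\check F$ of a $C^1$ function $F$ with $F(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. For each $x$ there is a finitely valued random vector $X$ with $\mathbb EX=x$ and $\check F(x)=\mathbb EF(X)$. Any affine function supporting $\check F$ at $x$ touches $F$ at all values of $X$. Hence $\check F\in C^1$ and

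$$\nabla F(X)=\nabla\check F(x). \tag{15}$$

Write $\Delta_h^2F(x)=F(x+h)+F(x-h)-2F(x)$. Since $\check F(x\pm h)\le\mathbb EF(X\pm h)$, we also have $0\le\Delta_h^2\check F\le\sup\Delta_h^2F$.

Put $q=\frac\Lambda2\|\cdot\|^2$ and, following [9], define

$$F_1=q+f,\qquad f_1=\check F_1-q,\qquad F_2=q-f_1,\qquad s=q-\check F_2 .$$

Integrating (3) gives

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2+\delta\|y-x\|\le q(y-x)+\omega .$$

Thus $q\pm f$ grow superlinearly and exceed their convex envelopes by at most $\omega$. Since $F_2\ge q-f$, the facts above apply to both $F_1$ and $F_2$, and $f-\omega\le f_1\le s\le f+\omega$.

From $F_2=2q-\check F_1$ we get $0\le\Delta_h^2\check F_2\le2\Lambda\|h\|^2$. Hence $|\Delta_h^2s|\le\Lambda\|h\|^2$, so $\nabla s$ is $\Lambda$-Lipschitz. If $f$ is convex, then $f_1=f$ and $\Delta_h^2\check F_2\le\Lambda\|h\|^2$, so $s$ is convex.

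Fix $x$. Apply (15) to $F_2$ at $x$, obtaining a random vector $Y$. Then apply it to $F_1$ at each value of $Y$, obtaining $X$. We have $\mathbb EY=x$, $\mathbb E(X\mid Y)=Y$ and

$$\nabla f(X)-\nabla f(x)=\big(\nabla s(x)-\nabla f(x)\big)+\Lambda(Y-x)-\Lambda(X-Y).$$

The three terms on the right are orthogonal in $L^2$, so

$$\mathbb E\|\nabla f(X)-\nabla f(x)\|^2=\|\nabla s(x)-\nabla f(x)\|^2+\Lambda^2\,\mathbb E\|X-x\|^2 .$$

Since $(L/\Lambda)^2+(\delta/D)^2=1$, we have $(Lt+\delta)^2\le\Lambda^2t^2+D^2$. By (3), the left side is therefore at most $\Lambda^2\mathbb E\|X-x\|^2+D^2$. This proves $\|\nabla r(x)\|\le D$.

For the lower bounds, let $\theta>0$ and consider the following function of the first two coordinates:

$$f(u,v)=\tfrac12u^2+\tfrac12\sin(v+\theta u),\qquad \nabla f=(u+\theta\xi,\ \xi),\qquad \xi=\tfrac12\cos(v+\theta u).$$

Let $U,V,\Xi$ be the increments of $u,v,\xi$ between two points at distance $t$. Then $|\Xi|\le\min\{1,\max\{|V|,\theta|U|\}\}$, so $\Xi^2\le V^2+\theta|U|$. The increment of the gradient has norm at most $\sqrt{t^2+\theta t}+\theta\le t+3\theta/2$. Thus $f\in\mathcal F_{1,3\theta/2}(\mathbb R^n)$.

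Suppose that $f=s+r$ with $\nabla s$ being $\Lambda$-Lipschitz and $\rho=\operatorname{Lip}(r)<1/2$. Consider consecutive points $(k\pi/\theta,0)$, $k\ge0$. The increments of $\partial_vs$ have modulus at least $1-2\rho$, while the averages of the increments of $\partial_us$ tend to $\pi/\theta$. Therefore

$$(1-2\rho)^2\le(\Lambda^2-1)\pi^2/\theta^2 .$$

For $\Lambda=1$ this is impossible, so $\rho\ge1/2$ however small $\delta=3\theta/2$ is. For $\Lambda>1$, the choice $\theta=2\pi\sqrt{\Lambda^2-1}$ forces $\rho\ge1/4$. After rescaling, any bound valid for the whole class is at least $\delta L/(12\pi\sqrt{\Lambda^2-L^2})$. It is also at least $\delta/2$, as $f=\frac\delta2|u|$ shows. Finally, $D^2=\delta^2+\delta^2L^2/(\Lambda^2-L^2)$ and $4+144\pi^2<38^2$. ∎

## 4. An example of application: the stochastic subgradient method for nonconvex functionals

Let $f\in\mathcal F_{L,\delta}(\mathbb R^n)$ with $f_*=\inf f>-\infty$. Starting from a fixed $x^0$, consider the method

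$$x^{k+1}=x^k-hG^k,\qquad \mathbb E_kG^k=g^k\in\partial f(x^k),\qquad \mathbb E_k\|G^k-g^k\|^2\le\sigma^2,$$

where $\mathbb E_k$ is the expectation conditional on the past. We measure its progress by $A_N=\frac1N\sum_{k<N}\mathbb E\|g^k\|^2$.

Applying (1) at each step leaves a term of order $\delta\sigma$ in the bound for $A_N$, however small $h$ is. To remove it, we follow the decrease of $s$ in place of $f$. Davis and Drusvyatskiy [11] used the Moreau envelope in a similar way for weakly convex problems.

**Theorem 4.** *For every $\Lambda>L$ and $0<h<1/\Lambda$,*

$$(1-\Lambda h)A_N\le\frac{\delta^2\Lambda^2}{\Lambda^2-L^2}+\Lambda h\sigma^2+\frac{2}{hN}\Big(f(x^0)-f_*+\frac{\delta^2}{\Lambda-L}\Big).$$

*In particular, the step $h=N^{-1/2}$ gives $\limsup_{N\to\infty} A_N\le\delta^2$ for every $\sigma$.*

*Proof.* Take $s$ from Theorem 3. Then $\|g^k-\nabla s(x^k)\|\le D$, and so $2\langle\nabla s(x^k),g^k\rangle\ge\|g^k\|^2-D^2$. The quadratic upper bound for $s$ gives

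$$\mathbb E_ks(x^{k+1})\le s(x^k)-\frac h2\big(\|g^k\|^2-D^2\big)+\frac{\Lambda h^2}2\big(\|g^k\|^2+\sigma^2\big).$$

Take expectations, sum over $k$, and use $s(x^0)-\inf s\le f(x^0)-f_*+2\omega$. For the last assertion, let $N\to\infty$ and then $\Lambda\to\infty$. ∎

**Corollary 2.** *Let $f$ be bounded below, with $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu$ for some $H>0$ and $0<\nu<1$. With a suitable constant step, the method attains $A_N\le\varepsilon^2$ in $N=O(\varepsilon^{-3-1/\nu})$ iterations. The implied constant depends only on $H$, $\nu$, $\sigma$ and $f(x^0)-f_*$.*

*Proof.* Condition (3) holds with $\delta=\varepsilon/2$ and $L=H^{1/\nu}\delta^{1-1/\nu}$. Take $\Lambda=2L$ and $\Lambda h=\min\{1/4,\varepsilon^2/(6\sigma^2)\}$. Theorem 4 gives $\frac34A_N\le\varepsilon^2/2+O(1/(hN))$, where $1/h=O(\varepsilon^{-1-1/\nu})$. ∎

For comparison, the direct argument with the Hölder descent inequality, as in [12], bounds $A_N$ by $O(h^\nu+1/(hN))$. It leads to the larger count $O(\varepsilon^{-2-2/\nu})$.

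Freeing the slope of the model thus has two effects. At a single point, it lowers the linear term in (1) by exactly the factor $c_n$. Globally, it yields a smooth functional whose gradient is uniformly close to every subgradient of $f$, and this improves convergence estimates without changing the method.
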